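# Quadratic Estimation Entropy of Switched Linear Systems with Unknown Switching and Dwell Time: Exact Growth, Bit Rates, and Relation with Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sibai and Mitra exhibited a scalar switched linear system whose estimation entropy is infinite even under a dwell time constraint. We determine how fast such systems generate information. Consider a switched linear system with finitely many, and at least two, distinct modes, an unknown switching signal with a positive minimum dwell time, and a compact initial set with nonempty interior. We show that the number of functions needed to approximate its trajectories over $[0,T]$ is $e^{qT^2+o(T^2)}$, and we give a variational formula for $q$. A variable-length estimation algorithm with one sampling period of delay attains this coefficient. For irreducible, exponentially unstable systems,
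$$q=\Big(2\int_0^\infty \Lambda(\mu)^{-2}\,d\mu\Big)^{-1},$$
where $\Lambda(\mu)$ is the maximal Lyapunov exponent when every switch multiplies the state by $e^\mu$. For irreducible, exponentially stable systems, the $\varepsilon$-entropy of all trajectories over $[0,\infty)$ is asymptotic to $\ln^2(1/\varepsilon)/(2\mu_*)$, where $\Lambda(\mu_*)=0$. Finally, we show that finite mode divergence is equivalent to finite estimation entropy for irreducible systems, but not for all reducible ones.

## I. Introduction

An estimator that tracks a switched system without knowing its switching signal has to be told when the switches happen. The further apart the modes are at the current state, the more accurately it has to be told. Sibai and Mitra [1], [2] bound the estimation entropy of such systems assuming that a quantity called the *mode divergence* is finite. To justify this assumption, they show in [1] that the system switching between $\dot x=ax$ and $\dot x=bx$, with $a>b>0$, has at least $e^{cT^2}$ distinguishable trajectories over $[0,T]$, for some $c>0$. Its entropy is therefore infinite.

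This leads to our question: *when the entropy of a switched linear system is infinite, is there an exact growth rate at the scale $T^2$, and what determines it?*

The answer involves a trade-off. A switch made at a state of size $e^y$ can carry about $y$ nats of information. Frequent switching gives more such opportunities, but it may slow the growth of the state. The best switching frequency thus depends, in general, on how much of the horizon remains.

We assume at least two modes, all distinct, a positive dwell time, and a nondegenerate initial set (Assumption 1). Our contributions are the following.

1. The logarithm of the minimal number of approximating functions, divided by $T^2$, converges to the value $q$ of a finite-dimensional optimal control problem (Theorem 1). No commutation or irreducibility is needed.
2. The value $q$ is the optimal coefficient for variable-length estimation with one sampling period of delay (Corollary 2). It is positive exactly when the differences between the modes, evaluated along trajectories, have a positive worst-case exponential growth rate (Corollary 3).
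3. For irreducible systems that are exponentially unstable or exponentially stable, we solve the control problem and obtain the two formulas in the abstract (Theorem 2). The example of [1] has $q=a^2/((3a-b)T_d)$, where $T_d$ is the dwell time.
4. For irreducible systems, the mode divergence assumption of [1] is necessary and sufficient for finite entropy (Theorem 3). It is not necessary in general (Example 3).

### A. Related Work

Estimation entropy was introduced by Liberzon and Mitra [3] and extended to unknown switching in [2]. The closest result that we know of is the scalar lower bound of [1], which has no matching upper bound. The entropies in [4], [5] concern a fixed signal or one known to the estimator, so the switching times cost nothing. In [6], [7] the signal is unknown, but feedback keeps the state bounded and a finite bit rate suffices. Entropies of order $\ln^2(1/\varepsilon)$ are classical for analytic functions [8] and also occur for classes of fading-memory systems [9].

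We borrow several tools. Our rate set is modeled on the joint spectrum of Breuillard and Sert [10], with switch counts as extra coordinates. Inserting short words to prevent cancellation in matrix products is a familiar device [10], [11]. We use a random version that also covers reducible families. The exponent $\Lambda(\mu)$ is that of an impulsive switched system, as studied in [12]. Boundedness of irreducible systems with zero exponent is known [13]. Our control problem in the irreducible case is a form of the isoperimetric problem in a Minkowski plane [14], and we adapt Schmidt's proof of the isoperimetric inequality [15]. The proof of Lemma 2 uses a standard sublevel set estimate [16].

## II. Preliminaries

We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, and $[N]=\{1,\dots,N\}$. The logarithm $\log$ has base two. We set $a^+=\max\{a,0\}$ and $\ln^+a=(\ln a)^+$, with $\ln^+0=0$, and likewise for $\log^+$.

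Fix $T_d>0$. Let $\Sigma(T_d)$ be the set of right-continuous, piecewise-constant signals $\sigma:[0,\infty)\to[N]$ whose switches are at least $T_d$ apart. We consider
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)\in K,\quad \sigma\in\Sigma(T_d),\tag{1}$$
where $K\subset\mathbb R^n$ is compact. Let $\Phi_\sigma(t)$ be the transition matrix over $[0,t]$, and let $L=\max_p\|A_p\|$. A subspace is *invariant* if every $A_p$ preserves it. The system is *irreducible* if only $\{0\}$ and $\mathbb R^n$ are invariant.

The following assumption is in force for system (1) throughout.

**Assumption 1.** We have $N\ge2$, and the matrices $A_p$ are distinct. The set $K$ contains a box $K_0$, possibly degenerate, that lies in no proper invariant subspace.

The condition on $K$ holds if $K$ has nonempty interior. For an irreducible system, one nonzero point is enough.

The *type* of a switch between modes $p$ and $p'$ is the pair $\gamma=\{p,p'\}$. We write $\Delta_\gamma=A_p-A_{p'}$, whose sign will not matter.

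Let $\mathcal A$ be the real algebra generated by $I,A_1,\dots,A_N$. It contains all transition matrices, and the inverse of each of its invertible matrices. Wedderburn's principal theorem [17] gives a vector space decomposition
$$\mathcal A=\mathcal S_1\oplus\dots\oplus\mathcal S_J\oplus\mathcal N .$$
Here $\mathcal N$ is a nilpotent two-sided ideal, so that $\mathcal N^n=0$. The $\mathcal S_j$ are simple algebras with $\mathcal S_j\mathcal S_{j'}=0$ for $j\ne j'$, and their identities $E_j$ sum to $I$. The projections $\pi_j:\mathcal A\to\mathcal S_j$ are homomorphisms. They correspond to the inequivalent irreducible diagonal blocks in a block triangular form of the modes. For an irreducible system, $J=1$ and $\mathcal N=0$.

The letter $C$ denotes positive constants that may change between occurrences. They depend only on the system and on the fixed parameters $\alpha,\beta,T_p$ below. Subscripts indicate any further dependence.

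## III. Quadratic Entropy for Switched Systems

In this section, we define the quadratic entropy and the control problem that will give its value.

### A. Approximating functions

Fix $\alpha\ge0$ and $\tau>0$. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the switches of $\sigma$. Following [1], a function $z$ is $(T,\varepsilon,\alpha,\tau)$-*approximating* for a trajectory $x$ with signal $\sigma$ if, for all $t\in[0,T]$,
$$\|z(t)-x(t)\|\le\varepsilon e^{-\alpha(t-t_i-\tau)^+},\tag{2}$$
where $i$ is the largest index with $t_i\le t$.

Let $s(T,\varepsilon)$ be the least size of a set that contains such a function for every trajectory. The estimation entropy of [1] is
$$h_{\rm sest}=\limsup_{T\to\infty}T^{-1}\log s(T,\varepsilon).$$

**Definition 1.** The *quadratic estimation entropy* is $q=\lim_{T\to\infty}T^{-2}\ln s(T,\varepsilon)$.

The existence of this limit is part of Theorem 1.

### B. The rate set and the control problem

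The *rate vector* of a signal over $[0,H]$ is $v(\sigma,H)=((r_\gamma)_\gamma,(\lambda_j)_{j\in[J]})$, where
$$r_\gamma=\frac{\#\{\text{switches of type }\gamma\text{ in }(0,H)\}}{H},\qquad \lambda_j=\frac{\ln\|\pi_j(\Phi_\sigma(H))\|}{H}.$$
Since $\pi_j(g)\pi_j(g^{-1})=E_j$, we have $|\lambda_j|\le L+C/H$.

The *rate set* $\mathcal R$ consists of all limits of sequences $v(\sigma_k,H_k)$ with $H_k\to\infty$. It is nonempty and compact, and boundedness of the rate vectors implies
$$\omega(H):=\sup_\sigma\operatorname{dist}(v(\sigma,H),\mathcal R)\to0\quad\text{as }H\to\infty.\tag{3}$$
Alternating between two modes shows that, for each $\gamma$, some point of $\mathcal R$ has $r_\gamma=1/T_d$.

In a reducible system, growth can pass from one diagonal block to another. A word $w\in[J]^k$, with $1\le k\le n$, is $\gamma$-*visible* if
$$\Delta_\gamma a_kE_{w_k}\cdots a_1E_{w_1}\ne0\quad\text{for some }a_1,\dots,a_k\in\mathcal A.$$
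Such words exist because $\sum_j\Delta_\gamma E_j=\Delta_\gamma\neq0$.

For a bounded measurable function $v(t)=(r(t),\lambda(t))$, define
$$y^v_\gamma(t)=\max_{w\ \gamma\text{-visible}}\ \ \max_{0=\theta_0\le\dots\le\theta_k=t}\ \sum_{l=1}^k\int_{\theta_{l-1}}^{\theta_l}\lambda_{w_l}(u)\,du,$$
where $k$ is the length of $w$. For $\beta\in\mathbb R$, define
$$\mathcal I_\beta(v)=\sum_\gamma\int_0^1r_\gamma(t)\big(\beta+y_\gamma^v(t)\big)^+dt,\qquad Q(\beta)=\sup_v\mathcal I_\beta(v),\tag{4}$$
where the supremum is over step functions $v:[0,1]\to\mathcal R$. The parameter $\beta$ will account for accuracies that are exponentially small in $T$.

We have $|y_\gamma^v-y_\gamma^{v'}|\le\|v-v'\|_{L^1}$. Hence, when $\beta,\beta'$ and the values of $v,v'$ lie in a fixed bounded set,
$$|\mathcal I_\beta(v)-\mathcal I_{\beta'}(v')|\le C\big(|\beta-\beta'|+\|v-v'\|_{L^1}\big).\tag{5}$$
Also, $y_\gamma^v$ is $\|v\|_\infty$-Lipschitz in $t$. If $v(t)=\tilde v(St)$, then $y^{\tilde v}_\gamma(St)=Sy^v_\gamma(t)$.

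### C. Growth of matrix products

For $g_1,\dots,g_m\in\mathcal A$, let
$$\Pi_\gamma=\max\prod_{i=1}^m\|\pi_{j_i}(g_i)\|.$$
The maximum is over sequences $j_1,\dots,j_m$ made of consecutive, possibly empty, runs of the letters $w_1,\dots,w_k$ of a $\gamma$-visible word.

This is a discrete version of $e^{y_\gamma}$. Indeed, let $0=\ell_0<\dots<\ell_m$ have gaps at most $H$. Suppose that $\ln\|\pi_j(g_i)\|$ is within $\eta$ of $\int_{\ell_{i-1}}^{\ell_i}\lambda_j$ for all $i,j$. Rounding the times $\theta_l$ down to this grid gives
$$|\ln\Pi_\gamma-y^v_\gamma(\ell_m)|\le m\eta+2nH\|v\|_\infty.\tag{6}$$

The following lemma is proved in the Appendix.

**Lemma 1.** Let $\mathcal G\subset\mathcal A$ be a compact set of invertible matrices. For every type $\gamma$, every $m\ge0$, and all $h,g_1,\dots,g_m\in\mathcal G$:

(a) $\|\Delta_\gamma hg_m\cdots g_1\|\le C_{\mathcal G}(m+1)^n\,\Pi_\gamma$.

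(b) There are $x\in K_0$ and $a_0,\dots,a_m\in\mathcal A$ of norm at most one such that
$$\|\Delta_\gamma h\,a_mg_m\cdots a_1g_1a_0x\|\ge\frac{\Pi_\gamma}{C_{\mathcal G}(m+1)^{n^2}C^m}.$$

It is essential that the base $C$ in (b) does not depend on $\mathcal G$.

## IV. Entropy Upper Bound and Algorithm

### A. Approximating set construction

This subsection applies to any switched system $\dot x=f(x,\sigma)$ with $N$ globally $L$-Lipschitz modes, a compact initial set $K$, and $\sigma\in\Sigma(T_d)$.

Fix a sampling period $T_p\in(0,T_d]$, and let $W_k=[kT_p,(k+1)T_p)$. Set $p_0=\sigma(0)$ and $p_k=\sigma((kT_p)^-)$ for $k\geq1$. The window $W_k$ contains one switch if $p_k\ne p_{k+1}$, and none otherwise. Define
$$D_k=\sup_{t\in W_k}\|f(x(t),p_k)-f(x(t),p_{k+1})\|,$$
$$\mathcal D(T,\varepsilon)=\sup_{x(0),\sigma}\ \sum_{0\le k\le T/T_p}\ln^+\frac{D_k}{\varepsilon}.$$
Let $k'$ be the index of the last window before $W_k$ that contains a switch, with $k'=0$ if there is none. Put
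$$\varepsilon_k=\varepsilon e^{-\alpha(k+1-k')T_p},\qquad \zeta_k=\tfrac12\varepsilon_ke^{-LT_p}.$$

Algorithm 1 quantizes the state in the manner of [1]–[3]. In addition, it encodes each switching time with a precision adapted to $D_k$.

> **Algorithm 1.** At the end of each window $W_k$:
>
> 1. Send $p_k$ and $p_{k+1}$.
> 2. Send a grid point $\hat x_k$ within $\zeta_k$ of $x(kT_p)$. For $k=0$, the grid covers $K$. For $k\geq1$, it covers the cube of radius $\varepsilon_{k-1}$ around $z((kT_p)^-)$.
> 3. If $p_k\ne p_{k+1}$, find the least integer $b_k\ge0$ with $2^{-b_k}T_pD_k\le\zeta_k$. Send $b_k$ in a prefix code of length at most $2\log(b_k+1)+1$ [18]. Divide $W_k$ into $2^{b_k}$ equal cells, and send the index of the cell containing the switch.
> 4. Let $\hat\sigma$ be $\sigma|_{W_k}$ with its switch, if any, moved to the left end of that cell. Define $z$ on $W_k$ as the solution starting at $\hat x_k$ under $\hat\sigma$.

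**Proposition 1.** The output $z$ satisfies (2). Let $B(T)$ be the worst-case number of bits sent for the windows that meet $[0,T]$. For every $\kappa>0$,
$$\ln s(T,\varepsilon)\le(B(T)+1)\ln2\le(1+\kappa)\mathcal D(T,\varepsilon)+C_\kappa\big(1+T+\ln^+(1/\varepsilon)\big).$$

*Proof.* On $W_k$, write
$$\dot x-\dot z=[f(x,\sigma)-f(x,\hat\sigma)]+[f(x,\hat\sigma)-f(z,\hat\sigma)].$$
The norm of the first bracket has integral at most $\zeta_k$. Gronwall's inequality gives $\|x-z\|\le2\zeta_ke^{LT_p}=\varepsilon_k$ on $W_k$. By induction, step 2 is always possible. For $t\in W_k$, the time $t_i$ in (2) is at least $k'T_p$, so (2) holds.

Since $\varepsilon_{k-1}/\varepsilon_k\le e^{\alpha T_p}$, steps 1 and 2 cost at most $C$ bits for each $k\ge1$. They cost at most $C(1+\ln^+(1/\varepsilon))$ bits for $k=0$. Step 3 costs at most $(1+\kappa)b_k+C_\kappa$ bits, and
$$b_k\le\log^+(D_k/\varepsilon)+C(k+1-k').$$
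The sum of $k-k'$ over the windows with a switch telescopes to at most $T/T_p$. This proves the second inequality. The first holds because the transmitted string determines $z$ on $[0,T]$. ∎

**Corollary 1.** Fix $\varepsilon>0$.

(a) If $D_k\le D$ for all $k$ and all trajectories, then $h_{\rm sest}\le\frac{1+\kappa}{T_d}\log^+(D/\varepsilon)+C_\kappa$ for every $\kappa>0$.

(b) If $D_k\le De^{\lambda kT_p}$ for all $k$ and all trajectories, where $\lambda>0$, then $\limsup_T T^{-2}\ln s(T,\varepsilon)\le\lambda/(2T_d)$.

*Proof.* There are at most $T/T_d+2$ switches in $[0,T+T_p]$, and their times sum to at most $T^2/(2T_d)+O(T)$. Apply Proposition 1, letting $\kappa\to0$ for (b). ∎

The hypothesis of (b) holds for every $\lambda>L$, by Gronwall's inequality. Thus $\ln s(T,\varepsilon)$ grows at most quadratically for all the switched systems considered in [1].

### B. Upper bound for linear systems

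We return to system (1). Here and in Section V, fix $\beta\ge0$ and accuracies $\varepsilon_T=e^{-\beta_TT}$ with $\beta_T\to\beta$. A constant accuracy corresponds to $\beta=0$. We take $T$ large.

**Proposition 2.** $\limsup_T T^{-2}\mathcal D(T,\varepsilon_T)\le Q(\beta)$.

*Proof.* Fix $H\ge1$ and a trajectory. On each interval $[iH,(i+1)H)$, let $\tilde v=(\tilde r,\tilde\lambda)$ be the rate vector of $\sigma$ over that interval. Apply Lemma 1(a) with
$$\mathcal G=\{g\in\mathcal A:\|g\|,\|g^{-1}\|\le e^{LH}\},$$
and apply (6) with $\eta=0$. For all $t\ge0$, we get
$$\ln\|\Delta_\gamma\Phi_\sigma(t)\|\le y_\gamma^{\tilde v}(t)+C_H\ln(2+t).\tag{7}$$

Consider one of these intervals contained in $[0,T]$. It has at most $H\tilde r_\gamma+1$ switches of type $\gamma$. For each of them, (7) gives $\ln D_k\le y^{\tilde v}_\gamma(t)+C_H\ln T$ at every $t$ in the interval. At most $C_H$ relevant switches lie outside these intervals, and each contributes at most $CT$. Therefore
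$$\begin{aligned}\sum_k\ln^+\frac{D_k}{\varepsilon_T}&\le\sum_\gamma\int_0^T\Big(\tilde r_\gamma+\frac1H\Big)\big(\beta_TT+y_\gamma^{\tilde v}\big)^+dt+C_HT\ln T\\&\le T^2\Big(\mathcal I_{\beta_T}\big(\tilde v(T\,\cdot)\big)+\frac CH\Big)+C_HT\ln T.\end{aligned}$$
By (3) and (5), the value of $\mathcal I_{\beta_T}$ here is at most $Q(\beta)+C(\omega(H)+|\beta_T-\beta|)$. All bounds are uniform over trajectories. Let $T\to\infty$ and then $H\to\infty$. ∎

## V. Entropy Lower Bound

In this section, we construct a random trajectory that is very unlikely to stay close to any given function. The main difficulty is to keep $\|\Delta_\gamma x\|$ large at all the chosen switches at once, although the earlier switching times are random.

### A. Small values of exponential polynomials

Let $V$ be the span of the functions $1$ and $u$ and of the entries of $e^{A_pu}$ and $e^{-A_{p'}u}e^{A_pu}$, for $p,p'\in[N]$. It is finite-dimensional and closed under differentiation. The following lemma is proved in the Appendix.

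**Lemma 2.** There are $\delta_0\in(0,T_d)$ and $\vartheta>0$ with the following properties.

(a) For $F\in V$ and $\eta,\rho>0$, the set $\{u\in[0,\delta_0]:|F(u)|\le\eta,\ |F'(u)|\ge\rho\}$ has measure at most $C\eta/\rho$.

(b) Let $F\not\equiv0$ be continuous on $[0,\delta_0]^k$ and belong to $V$ in each variable separately. For uniformly distributed $u$ and any $R>0$,
$$\Pr\big(|F(u)|\le e^{-R}\max|F|\big)\le C^ke^{-\vartheta R}.$$

### B. Connectors

A *pattern* is a finite sequence of modes, with consecutive modes distinct, each assigned a duration of at least $T_d$. Any finite portion of a signal becomes a pattern when its first and last pieces are lengthened by $T_d$. This changes its length, and each $\ln\|\pi_j(\cdot)\|$ of its transition matrix, by at most $C$.

To join a pattern ending in mode $p$ to one starting in mode $p'$, we use the sequence $(1,\dots,N)$ repeated $n^2$ times. We prepend mode $2$ if $p=1$, and append mode $1$ if $p'=N$. With durations in $[T_d,T_d+\delta_0]$, we call the result a *connector*.

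**Lemma 3.** The transition matrices of a connector span $\mathcal A$ as its durations vary. Consequently, Lemma 1(b) holds, with larger constants, when each $a_i$ is instead required to be a transition matrix of a connector with a prescribed mode sequence.

*Proof.* A linear functional that vanishes on these matrices vanishes for all real durations, by analyticity. Differentiating at zero shows that it vanishes on every product of at most $n^2$ of the $A_p$, including the empty product. These products span $\mathcal A$, since $\dim\mathcal A\le n^2$.

For each of the at most four mode sequences, choose a basis of $\mathcal A$ among its transition matrices. Every $a_i$ of norm at most one has coefficients in this basis whose absolute values sum to at most $C$. Expand the product in Lemma 1(b) and keep the choice of basis elements giving the largest norm. This loses a factor of at most $C^{m+1}$. ∎

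### C. Random switching signals

**Proposition 3.** $\liminf_T T^{-2}\ln s(T,\varepsilon_T)\ge Q(\beta)$.

*Proof.* Fix a step function $v:[0,1]\to\mathcal R$, with successive values $v^1,\dots,v^P$ on intervals of lengths $\chi_1,\dots,\chi_P$. Fix $\kappa\in(0,1)$. For each $a\in[P]$, choose a pattern of length $H_a\ge1/\kappa$ whose rate vector is within $\kappa$ of $v^a$. We call these patterns *blocks*.

Choose $\delta\in(0,\delta_0]$ so small that increasing the durations in a block by arbitrary amounts in $[0,\delta]$ changes its length, and each $\ln\|\pi_j(\cdot)\|$, by at most one. Below, $C_\kappa$ may depend on all these choices, whereas $C$ does not.

*Step 1: construction.* Given $S>0$, list $\lfloor\chi_aS/H_a\rfloor$ copies of block $a$, for $a=1,\dots,P$ in order. This gives $M\le\kappa S$ blocks. Put a connector before each one, and keep the last mode forever. Make the following choices independently and uniformly:

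- the initial state $x_0\in K_0$, as an affine image of a point in $[0,\delta_0]^n$;
- each connector duration, in $[T_d,T_d+\delta_0]$;
- an increase in $[0,\delta]$ of each duration in each copy of a block.

The resulting signal belongs to $\Sigma(T_d)$. The blocks and connectors have total length at most $S(1+c_1\kappa)$, where $c_1=1+2T_d(Nn^2+2)$. We set $S=T/(1+c_1\kappa)$.

Let $\ell_i$ be the total unperturbed length of the first $i$ blocks. On $[\ell_{i-1},\ell_i)$, let $\tilde v=(\tilde r,\tilde\lambda)$ be the unperturbed rate vector of the $i$th block. We index the switches interior to the blocks by $\iota$, and denote their random times by $t_\iota$.

*Step 2: the modes are far apart at these switches.* Suppose that $\iota$ has type $\gamma$ and lies in block $i$. Then
$$\Delta_\gamma x(t_\iota)=\Delta_\gamma h\,a_{i-1}g_{i-1}\cdots a_1g_1a_0x_0 .$$
The $g$'s are the transition matrices of the earlier blocks, the $a$'s are those of the connectors, and $h$ is that of the part of block $i$ before $\iota$. The $g$'s and $h$ lie in a compact set of invertible matrices that does not depend on $T$.

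Condition on all block durations. By Lemma 3 and by (6) with $\eta=1$, the maximum of $\|\Delta_\gamma x(t_\iota)\|$ over the connector durations and $x_0$ is at least
$$\exp\big(y^{\tilde v}_\gamma(\ell_{i-1})-CM-C_\kappa\ln T\big).$$
Take a coordinate of $\Delta_\gamma x(t_\iota)$ that attains this maximum. It depends on at most $CM$ remaining variables and belongs to $V$ in each of them.

Apply Lemma 2(b) with $R=C(M+\ln T)$, for a sufficiently large $C$. Except with probability at most $T^{-2}$,
$$\|\Delta_\gamma x(t_\iota)\|\ge\rho_\iota:=\exp\big(y^{\tilde v}_\gamma(\ell_{i-1})-C\kappa T-C_\kappa\ln T\big).\tag{8}$$
The numbers $\rho_\iota$ are deterministic, and there are at most $T/T_d$ indices $\iota$. Hence, for large $T$, (8) holds for all $\iota$ with probability at least $1/2$.

*Step 3: one function approximates few of these trajectories.* Fix a continuous function $z$ on $[0,T]$. Suppose that the piece ending at $t_\iota$ starts at time $t'$, has mode $p$, and is followed by mode $p'$. Write its duration as $t^\circ+u$, where $u$ is uniform in $[0,\delta]$.

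Condition on $x_0$ and all earlier durations. This fixes $t'$, $x(t')$, and the time $t''=t'+t^\circ+\delta$. Since $\delta<T_d$, the time $t''$ lies in the next piece, and so $t''\le T$. Thus
$$F(u):=x(t'')-z(t'')=e^{A_{p'}(\delta-u)}e^{A_p(t^\circ+u)}x(t')-z(t'').$$
The coordinates of $F$ belong to $V$, and
$$F'(u)=e^{A_{p'}(\delta-u)}(A_p-A_{p'})x(t_\iota).$$

Let $\mathcal E_\iota$ be the event that (8) holds and $\|F(u)\|\le2\varepsilon_T$. On this event, some coordinate of $F$ has absolute value at most $2\varepsilon_T$ and derivative at least $e^{-LT_d}\rho_\iota$ in absolute value. By Lemma 2(a), the conditional probability of $\mathcal E_\iota$ is at most $C_\kappa\varepsilon_T/\rho_\iota$.

The event $\mathcal E_\iota$ does not depend on any later duration. Successive conditioning therefore gives
$$\Pr\Big(\bigcap_\iota\mathcal E_\iota\Big)\le\prod_\iota\min\{1,C_\kappa\varepsilon_T/\rho_\iota\}.\tag{9}$$

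*Step 4: counting.* Take a minimal approximating set, and replace each member by a trajectory that it approximates. We obtain at most $s(T,\varepsilon_T)$ continuous functions, and every trajectory is within $2\varepsilon_T$ of one of them on $[0,T]$. Step 2 and (9) imply
$$\tfrac12\le s(T,\varepsilon_T)\prod_\iota\min\{1,C_\kappa\varepsilon_T/\rho_\iota\}.$$
Block $i$ has exactly $\int_{\ell_{i-1}}^{\ell_i}\tilde r_\gamma$ interior switches of type $\gamma$. Taking logarithms gives
$$\ln s(T,\varepsilon_T)\ge\sum_\gamma\int_0^{\ell_M}\tilde r_\gamma\big(\beta_TT+y^{\tilde v}_\gamma\big)^+dt-C\kappa T^2-C_\kappa T\ln T.$$

The sum of integrals equals $\ell_M^2\,\mathcal I_{\beta_TT/\ell_M}(\tilde v(\ell_M\,\cdot))$. As $T\to\infty$, we have $\ell_M/T\to1/(1+c_1\kappa)$ and $\limsup\|\tilde v(\ell_M\,\cdot)-v\|_{L^1}\le\kappa$. By (5),
$$\liminf_TT^{-2}\ln s(T,\varepsilon_T)\ge\mathcal I_\beta(v)-C\kappa.$$
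Let $\kappa\to0$ and take the supremum over $v$. ∎

## VI. Value of the Quadratic Entropy and Relation with Bit Rates

Propositions 1–3 together prove our main result.

**Theorem 1.** Let system (1) satisfy Assumption 1, and fix $\alpha\ge0$ and $\tau>0$. If $T^{-1}\ln(1/\varepsilon_T)\to\beta\in[0,\infty)$, then
$$\lim_{T\to\infty}\frac{\ln s(T,\varepsilon_T)}{T^2}=Q(\beta).$$
In particular, $q$ exists and equals $Q(0)$. It is the same for all $\varepsilon$, $\alpha$, and $\tau$, and for all $K$ satisfying Assumption 1.

By a *variable-length estimation algorithm*, we mean one that observes the state and the mode and sends a binary string at the end of each window. The concatenation of the strings sent so far must determine an estimate satisfying (2) on the completed windows. The estimate is thus delayed by at most $T_p$.

**Corollary 2.** The worst-case bit count $B(T)$ of every such algorithm satisfies $\liminf_T B(T)/T^2\ge q/\ln2$. For Algorithm 1, $B(T)/T^2\to q/\ln2$.

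*Proof.* Every such algorithm satisfies $s(T,\varepsilon)\le2^{B(T)+1}$. Theorem 1 gives the lower bound. Propositions 1 and 2 give the matching upper bound for Algorithm 1. ∎

Next, we determine when $q$ is positive. Define
$$\lambda_{\rm div}=\limsup_{t\to\infty}\frac1t\ln\sup_{\sigma,\gamma}\|\Delta_\gamma\Phi_\sigma(t)\|.$$

**Corollary 3.** If $\lambda_{\rm div}\le0$, then $q=0$. Otherwise,
$$\frac{\lambda_{\rm div}^2}{2T_d(2\lambda_{\rm div}+L)}\le q\le\frac{\lambda_{\rm div}}{2T_d}.$$

*Proof.* Corollary 1(b) applies with every $\lambda>\lambda_{\rm div}^+$. This proves the first claim and the upper bound.

For the lower bound, let $H\to\infty$ in (3) and (7). We find a type $\gamma$, a letter $j$ of a $\gamma$-visible word, and a point of $\mathcal R$ with $\lambda_j\ge\lambda_{\rm div}$. Use this point on $[0,1-u)$. Afterwards, use a point with $r_\gamma=1/T_d$, which has $\lambda_j\ge-L$. Since $y^v_\gamma(t)\ge\int_0^t\lambda_j$,
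$$T_d\,q\ge\lambda_{\rm div}(1-u)u-Lu^2/2.$$
Take $u=\lambda_{\rm div}/(2\lambda_{\rm div}+L)$. ∎

## VII. Irreducible Systems: Closed Formulas and Mode Divergence

### A. Relation with Lyapunov exponents

Let $N_\sigma(H)$ be the number of switches in $(0,H)$. For $\mu\ge0$, define
$$\Lambda(\mu)=\limsup_{H\to\infty}\frac1H\sup_{\sigma\in\Sigma(T_d)}\big(\ln\|\Phi_\sigma(H)\|+\mu N_\sigma(H)\big).$$
The maximal Lyapunov exponent of (1) is $\Lambda(0)$.

**Theorem 2.** Let system (1) be irreducible and satisfy Assumption 1.

(a) If $\Lambda(0)>0$, then
$$q=\Big(2\int_0^\infty\frac{d\mu}{\Lambda(\mu)^2}\Big)^{-1}.$$

(b) If $\Lambda(0)<0$, then $\Lambda$ has a unique zero $\mu_*>0$. Let $s_\infty(\varepsilon)$ be the least number of functions needed to approximate all trajectories within $\varepsilon$ uniformly on $[0,\infty)$. Then
$$\lim_{\varepsilon\to0}\frac{\ln s_\infty(\varepsilon)}{\ln^2(1/\varepsilon)}=\frac1{2\mu_*}.$$

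*Proof.* Here $J=1$ and $\pi_1$ is the identity. Writing $r=\sum_\gamma r_\gamma$ and $y(t)=\int_0^t\lambda$, we have $\mathcal I_\beta=\int_0^1r(\beta+y)^+$. We may therefore regard $\mathcal R$ as a set of pairs $(r,\lambda)$, and
$$\Lambda(\mu)=\max_{(r,\lambda)\in\mathcal R}(\lambda+\mu r).$$
Thus $\Lambda$ is convex, nondecreasing, and Lipschitz, with $\Lambda(\mu)\ge\mu/T_d-L$.

*Upper bound in (a).* Let $\Theta=\int_0^\infty\Lambda^{-2}\,d\mu$, which is finite. Consider the compact convex set
$$\mathcal B=\{(X,Y)\in[0,\infty)^2:\ \lambda X+rY\le1\text{ for all }(r,\lambda)\in\mathcal R\}.$$
For $X>0$, the point $(X,\mu X)$ lies in $\mathcal B$ exactly when $X\le1/\Lambda(\mu)$. Hence $\mathcal B$ has area $\Theta/2$. Since $r\ge0$, it is the region under the graph of a function $\phi\ge0$ on $[0,X_0]$, where $X_0=1/\Lambda(0)$.

Take a step control with $\mathcal I_0>0$. Let $\bar r=r\mathbf 1_{\{y>0\}}$, so that $\mathcal I_0=\int_0^1\bar ry$. Set
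$$\rho=\frac1{X_0}\int_0^1\bar r,\qquad X(t)=\frac1\rho\int_t^1\bar r.$$
At every time, $\lambda X+\bar r\phi(X)\le1$. The first term integrates to $\mathcal I_0/\rho$, by Fubini's theorem. The second integrates to $\rho\int_0^{X_0}\phi=\rho\Theta/2$. Therefore
$$\mathcal I_0\le\rho-\rho^2\Theta/2\le1/(2\Theta).$$

*Lower bound in (a).* At each $\mu>0$ where $\Lambda$ is differentiable, the maximizing pair in $\mathcal R$ is $(r,\lambda)=(\Lambda',\Lambda-\mu\Lambda')$. Use this pair at the time
$$t(\mu)=\frac1\Theta\int_0^\mu\Lambda^{-2}.$$
Since $(\mu/\Lambda)'=(\Lambda-\mu\Lambda')/\Lambda^2$, we get $y(t(\mu))=\mu/(\Theta\Lambda(\mu))\ge0$. Integration by parts gives
$$\mathcal I_0=\frac1{\Theta^2}\int_0^\infty\frac{\mu\Lambda'}{\Lambda^3}\,d\mu=\frac1{2\Theta^2}\int_0^\infty\frac{d\mu}{\Lambda^2}=\frac1{2\Theta}.$$
Both components of this control are bounded and monotone. It is therefore an $L^1$ limit of $\mathcal R$-valued step functions, and (5) gives $Q(0)\ge1/(2\Theta)$.

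*Part (b).* The zero exists and is unique by convexity and the growth of $\Lambda$. Let $\beta=|\Lambda(0)|/2$. Every control satisfies $\mu_*r\le-\lambda=-\dot y$, so
$$\mathcal I_\beta\le-\frac1{\mu_*}\int_0^1\dot y\,(\beta+y)^+dt\le\frac{\beta^2}{2\mu_*}.$$
A maximizing pair at $\mu_*$ has $\lambda=-\mu_*r$ and $\lambda\le\Lambda(0)=-2\beta$. Used as a constant control, it attains this bound. Hence $Q(\beta)=\beta^2/(2\mu_*)$.

Take $\alpha=0$ and $T=\beta^{-1}\ln(1/\varepsilon)$. All trajectories satisfy $\|x(t)\|\le e^{-\beta t}$ beyond some common time. For small $\varepsilon$, approximating functions on $[0,T]$ can thus be extended by zero, so $s_\infty(\varepsilon)=s(T,\varepsilon)$. Apply Theorem 1. ∎

**Example 1 (Scalar system).** Take the modes $\dot x=ax$ and $\dot x=bx$, with $a>\max\{b,0\}$. This includes the example of [1]. A signal with $k$ switches spends at least $(k/2-1)T_d$ time units in the second mode, and $k\le H/T_d+1$. It follows that
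$$\Lambda(\mu)=\max\Big\{a,\ \frac{a+b}2+\frac\mu{T_d}\Big\},$$
with the two values attained by constant and by fastest alternating signals. Theorem 2 gives
$$q=\frac{a^2}{(3a-b)T_d}.$$
The optimal control holds the first mode for a fraction $(a-b)/(3a-b)$ of the horizon, and then switches as fast as allowed.

**Example 2 (Cooperating blocks).** The maximal Lyapunov exponent of a reducible system is the largest exponent of its diagonal blocks. The same is not true of $q$. Let $T_d=1$, $A_1=\operatorname{diag}(2,3)$, $A_2=\operatorname{diag}(-2,-9)$, and $K=[-1,1]^2$. By Example 1, each coordinate alone has $q=1/2$.

In (4), use $(r,\lambda_1,\lambda_2)=(0,2,3)$ until time $1/2$, and $(1,0,-3)$ afterwards. Both one-letter words are visible, so
$$q\ge\int_{1/2}^1\max\{1,\,3-3t\}\,dt=\frac{13}{24}.$$

### B. Necessity of finite mode divergence

Let $\mathit{Reach}$ be the set of all states visited by trajectories of (1). The mode divergence of [1] is
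$$d(t)=\max_{p,p'}\ \sup_{x\in\mathit{Reach}}\int_0^t\|A_pe^{A_pu}x-A_{p'}e^{A_{p'}u}x\|\,du,$$
and the assumption made there is $d(T_d)<\infty$.

For $x\in\mathit{Reach}$, the function $(e^{A_pu}-e^{A_{p'}u})x$ is bounded by $d(T_d)$ on $[0,T_d]$. Its coordinates lie in the finite-dimensional space $V$, so this also bounds its derivative at zero. With or without irreducibility, we obtain
$$\|\Delta_\gamma x\|\le C\,d(T_d)\quad\text{for all }\gamma\text{ and all }x\in\mathit{Reach}.\tag{10}$$

**Theorem 3.** Let system (1) be irreducible and satisfy Assumption 1. For any $\varepsilon,\tau>0$ and $\alpha\ge0$, the following are equivalent:

1. $h_{\rm sest}<\infty$;
2. $\Lambda(0)\le0$;
3. $\mathit{Reach}$ is bounded;
4. $d(T_d)<\infty$.

*Proof.* If $\Lambda(0)>0$, then $q>0$ by Theorem 2, and $h_{\rm sest}=\infty$. Thus 1 implies 2.

That 2 implies 3 is known (see [13]), and it also follows from our lemmas. Let $g$ be the transition matrix of a pattern. Lemma 3 joins $m$ copies of it into a signal of length proportional to $m$, up to constant factors, whose transition matrix has norm at least $C_g^{-1}(m+1)^{-n^2}(\|g\|/C)^m$. If $\Lambda(0)\le0$, this forces $\|g\|\le C$. Every transition matrix differs from that of a pattern by two bounded factors, so 3 follows.

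Clearly 3 implies 4. Finally, 4 implies 1 by (10) and Corollary 1(a). For $\alpha>0$, this last implication is due to [2]. ∎

Hence, for an irreducible system, $\ln s(T,\varepsilon)$ is either $O(T)$ or asymptotic to a positive multiple of $T^2$.

**Example 3 (Finite entropy with infinite mode divergence).** Let
$$A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_2=-I,\qquad K=[-1,1]^2.$$
The reachable set is unbounded and $A_1-A_2$ is invertible. Hence $d(T_d)=\infty$, by (10).

The modes commute, so $\|x(t)\|\le(1+t)e^{-T_2(t)}$, where $T_2(t)$ is the time spent in mode 2 up to $t$. Among the windows meeting $[0,T]$, the one containing the $i$th switch therefore has $D_k\le C(1+T)e^{-iT_d/2}$. Thus $\mathcal D(T,\varepsilon)=O(\ln^2T)$, and Proposition 1 gives $h_{\rm sest}<\infty$.

## VIII. Conclusion

Under Assumption 1, the information generated by a switched linear system with unknown switching and a positive dwell time has an exact quadratic coefficient. We expressed it as the value of a control problem and gave a delayed, variable-length algorithm that attains it. For irreducible systems, the function $\Lambda$ determines this coefficient, and finite mode divergence characterizes finite entropy. For reducible systems with $\lambda_{\rm div}=0$, we showed that $q=0$, but we have not characterized when their estimation entropy is finite.

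## References

[1] H. Sibai and S. Mitra, "State estimation of continuous-time dynamical systems with uncertain inputs with bounded variation: Entropy, bit rates, and relation with switched systems," arXiv:2011.10496.

[2] H. Sibai and S. Mitra, "Optimal data rate for state estimation of switched nonlinear systems," in *Proc. HSCC*, 2017.

[3] D. Liberzon and S. Mitra, "Entropy and minimal bit rates for state estimation and model detection," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[4] G. Yang, A. J. Schmidt, D. Liberzon, and J. P. Hespanha, "Topological entropy of switched linear systems: General matrices and matrices with commutation relations," *Math. Control Signals Systems*, vol. 32, 2020.

[5] G. O. Berger and R. M. Jungers, "Worst-case topological entropy and minimal data rate for state observation of switched linear systems," in *Proc. HSCC*, 2020.

[6] D. Liberzon, "Finite data-rate feedback stabilization of switched and hybrid linear systems," *Automatica*, vol. 50, 2014.

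[7] G. O. Berger and R. M. Jungers, "Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal," in *Proc. IEEE CDC*, 2020.

[8] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[9] Y. Pan, C. Hutter, and H. Bölcskei, "Metric-entropy limits on the approximation of nonlinear dynamical systems," arXiv:2407.01250.

[10] E. Breuillard and C. Sert, "The joint spectrum," arXiv:1809.02404.

[11] H. Abels, G. A. Margulis, and G. A. Soifer, "Semigroups containing proximal linear maps," *Israel J. Math.*, vol. 91, 1995.

[12] Y. Chitour, J. Daafouz, I. Haidar, P. Mason, and M. Sigalotti, "A Berger-Wang formula for impulsive switched systems," arXiv:2507.02434.

[13] F. Wirth, "A converse Lyapunov theorem for linear parameter-varying and linear switching systems," *SIAM J. Control Optim.*, vol. 44, 2005.

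[14] H. Busemann, "The isoperimetric problem in the Minkowski plane," *Amer. J. Math.*, vol. 69, 1947.

[15] E. Schmidt, "Über das isoperimetrische Problem im Raum von n Dimensionen," *Math. Z.*, vol. 44, 1939.

[16] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.

[17] R. S. Pierce, *Associative Algebras*. Springer, 1982.

[18] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inform. Theory*, vol. 21, 1975.

## Appendix: Proofs of Lemmas

### Proof of Lemma 1

By compactness, the norms $\|\pi_j(g)\|$ are bounded above and away from zero on $\mathcal G$. Let $\nu_i$ be the component of $g_i$ in $\mathcal N$.

**(a)** The case $m=0$ is immediate. Otherwise, expand $g_m\cdots g_1$ using
$$g_i=\sum_j\pi_j(g_i)+\sum_{j,j'}E_{j'}\nu_iE_j.$$
In a nonzero term, adjacent indices agree, and there are $k-1\le n-1$ factors from $\mathcal N$. The term is determined by the positions of these factors and by the word $w\in[J]^k$ of successive indices. There are at most $C(m+1)^n$ such terms.

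Each has the form $a_kE_{w_k}\cdots a_1E_{w_1}$. It is therefore annihilated by $\Delta_\gamma h$ unless $w$ is $\gamma$-visible. In the visible case, bound each of the at most $n-1$ factors $E_{j'}\nu_iE_j$ by $C_{\mathcal G}\|\pi_j(g_i)\|$. The term then has norm at most $C_{\mathcal G}\Pi_\gamma$. Summing proves (a).

**(b)** Let $G$ be the maximum of the left side over all allowed $a_i$ and $x$. Fix a visible word $w$ and a sequence $j_1,\dots,j_m$ that attain $\Pi_\gamma$.

For $g\in\mathcal S_j$ of norm one, consider the linear map $b\otimes b'\mapsto bgb'$ from $\mathcal S_j\otimes\mathcal S_j$ to $\mathcal S_j$. Its image is a nonzero ideal, so it is onto. By compactness of the unit sphere, these maps have uniformly bounded right inverses. Thus, with $j=j_i$, there are finitely many $b_{ic},b'_{ic}\in\mathcal S_j$ such that
$$\sum_cb_{ic}\pi_j(g_i)b'_{ic}=E_j,\qquad\sum_c\|b_{ic}\|\|b'_{ic}\|\le\frac C{\|\pi_j(g_i)\|}.\tag{11}$$
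This constant $C$ does not depend on $\mathcal G$.

Put $u_i=\sum_cb_{ic}g_ib'_{ic}$. Then $\|u_i\|\le C_{\mathcal G}$, and $u_i$ belongs to the group $E_j+E_j\mathcal NE_j$, whose identity is $E_j$. Its inverse in this group is a finite geometric series, and also has norm at most $C_{\mathcal G}$.

Let $U_l$ be the product of the $u_i$ over the $l$th run, with later factors on the left. For an empty run, let $U_l=E_{w_l}$. Its group inverse $U_l^{-1}$ is a product of at most $m$ factors $E_{w_l}+\nu$, where $\nu\in E_{w_l}\mathcal NE_{w_l}$ and $\|\nu\|\le C_{\mathcal G}$. Since $\mathcal N^n=0$, expanding gives
$$\|U_l^{-1}\|\le C_{\mathcal G}(m+1)^n.\tag{12}$$

By Assumption 1, $\mathcal AK_0$ spans $\mathbb R^n$. Visibility then provides $d_0,\dots,d_k\in\mathcal A$ and $x\in K_0$, depending only on $\gamma$ and $w$, such that
$$\xi:=\Delta_\gamma d_kE_{w_k}\cdots d_1E_{w_1}d_0x\ne0.$$
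Rewrite this vector as
$$\xi=\Delta_\gamma h\,h^{-1}(d_kU_k^{-1})U_k\cdots(d_1U_1^{-1})U_1d_0x.$$
Expand the factors $u_i$ in each $U_l$, leaving the inverses unexpanded. Every resulting term has the form $\Delta_\gamma h\,a_mg_m\cdots a_1g_1a_0x$, and so has norm at most $G\prod_i\|a_i\|$. Summing with (11) and (12),
$$\|\xi\|\le G\,C_{\mathcal G}(m+1)^{n^2}C^m/\Pi_\gamma.$$
There are finitely many pairs $(\gamma,w)$, so $\|\xi\|\ge1/C$. This proves (b). ∎

### Proof of Lemma 2

Let $m=\dim V$. By the Cayley–Hamilton theorem, all $F\in V$ solve one monic linear differential equation of order $m$ with constant coefficients.

Normalize a nonzero $F$ so that $\max_{k<m}|F^{(k)}(0)|=1$. Choose $\delta_0<T_d$, independently of $F$, so that each of these derivatives changes by at most $1/2$ on $[0,\delta_0]$. On this interval, $|F|\le3/2$, and $|F^{(k)}|\ge1/2$ throughout for some $k<m$. By Rolle's theorem, $F$ has fewer than $m$ zeros there.

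**(a)** If $F'\equiv0$, the set is empty. Otherwise, the zero count for $F'$ splits $[0,\delta_0]$ into at most $m$ intervals on which $F$ is monotone. On each of them, the integral of $|F'|$ over $\{|F|\le\eta\}$ is at most $2\eta$. The set in question thus has measure at most $2m\eta/\rho$.

**(b)** First consider one variable, with $F$ normalized and $k$ as above. Let $\eta<1/2$, and suppose that $Z=\{u\in[0,\delta_0]:|F(u)|\le\eta\}$ has measure $|Z|>0$. Then $k\ge1$. By taking quantiles, choose $k+1$ points of $Z$ at mutual distances at least $|Z|/(k+1)$. The divided difference of $F$ at these points equals $F^{(k)}(u)/k!$ for some $u\in[0,\delta_0]$. Hence
$$\frac1{2\,k!}\le(k+1)\,\eta\Big(\frac{k+1}{|Z|}\Big)^k,$$
which gives $|Z|\le C\eta^{1/m}$.

Let $\vartheta=1/(2m)$. Integrating this tail bound and undoing the normalization, we obtain
$$\mathbb E|F(u)|^{-\vartheta}\le C|F(u^*)|^{-\vartheta}\tag{13}$$
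for all $F\in V$ and $u^*\in[0,\delta_0]$, with the convention $0^{-\vartheta}=\infty$.

Now let $F$ have $k$ variables, and let $u^*$ maximize $|F|$. Apply (13) to one variable at a time, replacing $u_i$ by $u_i^*$. This gives $\mathbb E|F(u)|^{-\vartheta}\le C^k(\max|F|)^{-\vartheta}$. Markov's inequality completes the proof. ∎
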